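# Mehrotra's Predictor-Corrector Algorithm Can Cycle on an Open Set of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the textbook form of Mehrotra's predictor-corrector algorithm for linear programming. The corrector is added in full, the centering parameter comes from the cubic heuristic, and the primal and dual variables take separate steps, each a fixed fraction $\beta$ of the way to the boundary. Published convergence proofs, including that of Winternitz *et al.*, concern safeguarded variants. We show that the unmodified iteration can fail. For every $\beta\in(0,1)$ there is an open set of linear programs on which it has an attracting cycle of strictly feasible points. At one point of the cycle, all complementarity products agree to within any prescribed relative tolerance. The failure occurs for rational, nondegenerate data and survives sufficiently small errors in the iterates.

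The programs depend on $\beta$ and on the tolerance, are very large, and come from an existence proof. The algorithm is started near the cycle, not by Mehrotra's initialization heuristic.

## 1 Introduction

We work with the standard primal-dual pair of linear programs (LPs)

$$\min\{c^{\rm T}x \mid Ax=b,\ x\ge0\},\qquad \max\{b^{\rm T}y\mid A^{\rm T}y+s=c,\ s\ge0\},\tag{1}$$

where $A$ is $m\times n$ of rank $m$. Most interior-point codes for (1) descend from Mehrotra's predictor-corrector algorithm (MPC, [Meh92]). In the form given in [Wri97, Ch. 10], it uses no neighborhood of the central path and no merit function. Its step lengths come from ratio tests alone.

Convergence guarantees have been obtained by changing the algorithm. Zhang and Zhang [ZZ95] and Salahi *et al.* [SPT07] analyzed variants confined to a neighborhood of the central path. Kojima *et al.* [KMM93] gave neighborhood-free step rules for the basic primal-dual direction, without a corrector. Winternitz *et al.* [WNTO12], followed by Laiu and Tits [LT19], scaled down the corrector so that the objective improves at every iteration. Section 2.1 of [WNTO12] states the unmodified iteration and points out that no guarantee is known for it. That remark is our starting point.

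The closest negative result is due to Cartis [Car09]. She proved nonconvergence of a related primal-dual corrector algorithm, whose corrector is built from a direction that already contains a centering term. Counterexamples are also known for long-step affine scaling [Mas97] and for primal-dual affine scaling in semidefinite programming [MV99]. To our knowledge, no proof of nonconvergence has been published for the iteration of [Wri97, WNTO12] itself on an LP. We prove the following for that iteration, which is restated in section 2.1.

**Theorem 1.1.** *Let $\beta\in(0,1)$ and $\epsilon>0$. There exist dimensions $m<n$, a nonempty open set $\mathcal D$ of data $(A,b,c)$, and a nonempty open set $U$ of points $(x,y,s)$ with $(x,s)>0$, with the following property. For all data in $\mathcal D$, Iteration MPC with parameter $\beta$ has a periodic orbit such that*

*(i) every point of the orbit is strictly feasible for both problems in (1);*

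*(ii) one point of the orbit lies in $U$ and satisfies $\max_i x_is_i<(1+\epsilon)\min_i x_is_i$;*

*(iii) from every point of $U$, feasible or not, the iterates approach the orbit at a geometric rate.*

*In particular, $x^{\rm T}s$ stays bounded away from zero along these runs.*

The proof has two parts. We first pretend that the step lengths and centering targets can be prescribed. An LP with one dual variable then has a stable cycle, in which a single corrector step undoes all earlier progress. We next add variables that make the ratio tests of MPC return the prescribed values. The main difficulty is to keep the cycle stable when doing so. We show that the returned values can be made almost insensitive to all earlier errors.

Two ideas are borrowed. Weighting constraints by repeating them is familiar from work on redundant Klee-Minty cubes [DNPT06]. Reading a desired response off a bank of stable filters comes from fading-memory approximation and reservoir computing [BC85, Jae01], although we use no theorem from that literature.

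Superscripts $k,l$ on $x,s$ and their increments denote iteration counts. We write $\mu:=x^{\rm T}s/n$ and $\eta:=1-\beta$. A periodic orbit of a smooth, possibly periodically varying, iteration is *stable* if the Jacobian of its period map has spectral radius less than one. We use the following standard consequences of the implicit function theorem and the geometric series.

**Lemma 1.2.** *(i) A stable orbit persists, varies smoothly, and remains stable under small changes of parameters on which the iteration depends smoothly. (ii) If a bounded input is added to the linearization along a stable orbit, there is exactly one solution that is bounded as $k\to-\infty$. It depends on past inputs through geometrically decaying coefficients.*

Section 2 defines the algorithm and its version with prescribed steps. Section 3 constructs the cycle, and section 4 makes MPC follow it. Conclusions are in section 5. One approximation result is proved in an appendix.

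## 2 The MPC Iteration and Its Scheduled Version

### 2.1 The algorithm

We combine the predictor and the centering/corrector directions into one total direction.

**Iteration MPC** [Meh92, Wri97].

**Parameter.** $\beta\in(0,1)$.

**Data.** $(x,y,s)$ with $(x,s)>0$.

**Step 1.** Solve $A\Delta x^{\rm a}=b-Ax$, $\ A^{\rm T}\Delta y^{\rm a}+\Delta s^{\rm a}=c-A^{\rm T}y-s$, and

$$s_i\Delta x_i^{\rm a}+x_i\Delta s_i^{\rm a}=-x_is_i\quad\text{for all }i.\tag{2}$$

Let $t_{\rm p}^{\rm a}$ and $t_{\rm d}^{\rm a}$ be the largest numbers in $[0,1]$ with $x+t_{\rm p}^{\rm a}\Delta x^{\rm a}\ge0$ and $s+t_{\rm d}^{\rm a}\Delta s^{\rm a}\ge0$.

**Step 2.** Set $\mu^{\rm a}:=(x+t_{\rm p}^{\rm a}\Delta x^{\rm a})^{\rm T}(s+t_{\rm d}^{\rm a}\Delta s^{\rm a})/n$, and define the target $T:=(\mu^{\rm a}/\mu)^3\mu$.

**Step 3.** Obtain $(\Delta x,\Delta y,\Delta s)$ from the system of Step 1, with (2) replaced by

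$$s_i\Delta x_i+x_i\Delta s_i=T-x_is_i-\Delta x_i^{\rm a}\Delta s_i^{\rm a}\quad\text{for all }i.\tag{3}$$

**Step 4.** Let $\bar t_{\rm p}$ and $\bar t_{\rm d}$ be the largest numbers in $[0,1]$ with $x+\bar t_{\rm p}\Delta x\ge0$ and $s+\bar t_{\rm d}\Delta s\ge0$. With $a:=\beta\bar t_{\rm p}$ and $d:=\beta\bar t_{\rm d}$, set

$$x^+:=x+a\Delta x,\qquad (y^+,s^+):=(y,s)+d(\Delta y,\Delta s).\tag{4}$$

□

Near our cycles, $\bar t_{\rm p},\bar t_{\rm d}<1$. It therefore does not matter whether the cap at one is applied before or after multiplication by $\beta$.

### 2.2 Schedules

A *schedule* is a $K$-periodic sequence $(a_k,d_k,T_k)$. The *scheduled iteration* applies (2)–(4) to feasible points, using these numbers in place of those computed in Steps 2 and 4. Its stability is understood within the affine space defined by the equality constraints.

**Definition 2.1.** *A step from a strictly feasible point is admissible if $0<a,d<\beta$, $\ 0<T<\mu$, and, with $\theta:=1-(T/\mu)^{1/3}$,*

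$$x+\theta\Delta x^{\rm a}>0,\quad s+\theta\Delta s^{\rm a}>0,\quad x+\tfrac a\beta\Delta x>0,\quad s+\tfrac d\beta\Delta s>0.\tag{5}$$

The last two inequalities say that $x^+>\eta x$ and $s^+>\eta s$. At a feasible point, primal and dual increments are orthogonal, so

$$\mu^{\rm a}=\mu+\frac{t_{\rm p}^{\rm a}\,s^{\rm T}\Delta x^{\rm a}+t_{\rm d}^{\rm a}\,x^{\rm T}\Delta s^{\rm a}}{n},\qquad s^{\rm T}\Delta x^{\rm a}+x^{\rm T}\Delta s^{\rm a}=-n\mu.\tag{6}$$

Hence MPC would take an admissible step if something shortened its four ratios to $\theta,\theta,a/\beta,d/\beta$.

Consider one pair $(x_i,s_i)$, drop the index, and put $r:=\Delta s^{\rm a}/s$ and $q:=\Delta s/s$. Then (2)–(4) give

$$\Delta x^{\rm a}=-(1+r)x,\qquad x^+=\lambda x+\frac{aT}{s},\qquad \lambda:=1+a(r^2+r-1-q).\tag{7}$$

We call $\lambda$ the *multiplier*. Along a positive periodic solution, $x^{k+1}>\lambda_kx^k$. Therefore

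$$\lambda_k>0\ \text{ for all }k\quad\Longrightarrow\quad 0<\lambda_0\cdots\lambda_{K-1}<1.\tag{8}$$

The same facts hold with $(x,a)$ and $(s,d)$ exchanged. Finally, let $\xi$ and $\tau$ be the periodic solutions of

$$\xi_{k+1}=\xi_k+a_k(T_k-\xi_k),\qquad \tau_{k+1}=\tau_k+d_k(T_k-\tau_k).$$

**Definition 2.2.** *Let $I\subset(0,\infty)$ be an open interval. An $I$-cycle consists of an LP, a schedule, and a stable periodic orbit of the scheduled iteration, such that all steps are admissible and $\xi_0$, $\tau_0$ and all products $x_i^0s_i^0$ lie in $I$.*

By Lemma 1.2, a small change of the schedule turns an $I$-cycle into another $I$-cycle.

## 3 A Stable Cycle with Prescribed Steps

Take the dual problem

$$\max\ ny\quad\text{s.t.}\quad y\le0,\qquad y\le1\ \ (\text{repeated }n-1\text{ times}).\tag{9}$$

The primal equality constraint is $\sum_i x_i=n$. Put $\omega:=1/n$, $t:=-y$ and $z:=x_1/n$. Then $s_1=t$, $s_i=1+t$ for $i\ge2$, and $\mu=1+t-z$. Summing (2) and (3) over $i\ge2$ leaves two $2\times2$ systems. Their solutions are

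$$\Delta t^{\rm a}=-\frac{t(1+t)}{t+z},\qquad \Delta z^{\rm a}=\frac{z(1-z)}{t+z},$$

and, with $g:=-\Delta t^{\rm a}\Delta z^{\rm a}$,

$$\Delta t=\frac{T(t+\omega)-t(1+t)+g}{t+z},\qquad \Delta z=\frac{T(\omega-z)+z(1-z)+g}{t+z}.\tag{10}$$

In particular, $\Delta t-\Delta z=T-\mu$. Our orbit will have $x_2=\dots=x_n$. At such points, for $T<\mu$, the first two inequalities in (5) reduce to

$$\frac T\mu>\Big(\frac{1-z}{1+t}\Big)^3.\tag{11}$$

The term $g$ is the corrector. When $t=z$ is small, it makes $\Delta t$ about $1/(8t)$, which points away from the solution.

**Proposition 3.1.** *For all $\beta\in(0,1)$ and $\epsilon>0$, problem (9) with suitable $n$ has an $I$-cycle with $\sup I/\inf I=1+\epsilon$.*

*Proof.* We construct a contracting phase, and then an excursion that restores the duality gap lost in it.

*Relaxation.* Take $a=d=\alpha:=\beta/4$ and $T=R$, with $R$ large. Assume $\omega\le1/4$, and use coordinates $(\mu,z)$ on the box $\mathcal B:=[R,R+1]\times[0,\frac12]$. By (10),

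$$\mu^+-R=(1-\alpha)(\mu-R),\qquad z^+=z+\alpha(c_1\omega-c_2z),$$

where

$$c_1=\frac R{t+z},\qquad c_2=\frac{R-(1-z)\big(1+t(1+t)/(t+z)^2\big)}{t+z}.$$

On $\mathcal B$, both functions are $1+O(1/R)$ and have derivatives $O(1/R)$. For large $R$, this map $\Psi$ therefore sends $\mathcal B$ into itself and is a contraction in the maximum norm. Its fixed point is $P^*=(R,z^*)$, with $z^*/\omega=1+O(1/R)$. All products $x_is_i$ at $P^*$ equal $R(1+O(1/R))$.

On $\mathcal B$ we also have $\Delta t=O(1)$. It follows from these formulas and (11) that, for large $R$, the step is admissible whenever $\mu>R$ and $z>0$. The common multiplier of $x_2,\dots,x_n$ is at least $1-\alpha(5/4+O(1/R))>0$.

All these estimates are uniform in $\omega$. Fix $R$ so large that they hold, that $z^*\le2\omega$, and that the products at $P^*$ lie in $I:=(R/\sqrt{1+\epsilon},\,R\sqrt{1+\epsilon})$.

*Excursion.* Fix $\delta:=\min\{1/10,\ \beta/(32R)\}$ and $\sigma\in((1+\delta)^{-3},1)$. Use the target $T=\sigma\mu$, so that (11) holds for $t\ge\delta$. Temporarily allow zero step lengths, and move from $P^*$ in three stages.

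1. For $\omega=z=0$, (10) gives $\Delta t=-(1-\sigma)(1+t)$. Fix $n$ so large that $z^*<\delta$ and $\Delta t<0$ for $z=z^*$ and all $t\in[\delta,R]$. Finitely many short steps with $a=0$ then bring $t$ to $\delta$.

2. For $t=\delta$ and $z^*\le z\le\delta$,
$$(t+z)\Delta z\ge z\Big[(1-\delta)\Big(1+\frac1{4\delta}\Big)-(1+\delta)\Big]>0.$$
Finitely many short steps with $d=0$ bring $z$ to $\delta$.

3. At $t=z=\delta$ we have $\mu=1$ and $g=(1-\delta^2)/4$, so
$$\Delta t\ge\frac{g-\delta(1+\delta)}{2\delta}\ge\frac1{16\delta}.$$
One step with $a=0$ and $d=(R-\frac12)/\Delta t\le\beta/2$ reaches $(\mu,z)=(R+\frac12,\delta)$, which is interior to $\mathcal B$.

By compactness, the steps in stages 1 and 2 can be taken short enough for (5) to hold and for the multipliers to be positive. In stage 3 all slacks increase. Now freeze the targets at the values just used, and replace the zero step lengths by tiny positive ones. On a small closed ball $V$ around $P^*$, the resulting steps are admissible and define a smooth map $\Phi:V\to\operatorname{int}\mathcal B$.

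*The cycle.* Follow the excursion by $L$ relaxation steps. For large $L$, the map $\Psi^L\circ\Phi$ is a contraction of $V$ into itself. Its fixed point tends to $P^*$ as $L\to\infty$, and $\xi_0,\tau_0\to R$. The relaxation steps are admissible because $\mu>R$ throughout.

The remaining state variables are the differences $x_i-x_j$ with $i,j\ge2$. They do not affect $(t,z)$, and they contract over a period by (7) and (8). So the orbit is stable. □

## 4 Enforcing a Schedule

Throughout this section an $I$-cycle is given. We call its LP the *core*.

### 4.1 Towers

A *tower* is a finite ordered list of scalar pairs $(x_i,s_i)$, called *units*. Each unit has one *free* and one *tied* variable.

- In a unit of type P, $x_i$ is free, and $s_i$ is an affine function of the free variables of earlier units of type D.
- In a unit of type D, $s_i$ is free, and $x_i$ is an affine function of the free variables of earlier units of type P.

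An affine function of the free $x$-variables is a *primal form*. An affine function of the free $s$-variables is a *dual form*. The increments $\Delta u^{\rm a}$ and $\Delta u$ of a form $u$ are obtained by applying its linear part to the increments of the free variables.

Equations (2)–(4) thus determine the motion of a tower, one unit after another. A tower is not an LP, because later units do not act on earlier ones. Section 4.3 obtains it as a limit of LPs.

We always consider a tower together with a positive periodic solution under the given schedule. We require that every free variable have positive multipliers, and that every unit have $x^0s^0\in I$. The linearization is triangular, so this solution is stable by (8). A unit is *quiet* if it satisfies (5) at all times, with $\theta_k$ taken from the core. A tower is quiet if all its units are.

The *profile* of a form $u$ is the vector $(u^l,\Delta u^{{\rm a},l})_{0\le l<K}\in\mathbb R^{2K}$ along the periodic solution. It determines $\Delta u^l$ through (4). Quiet towers can be concatenated, so we may take linear combinations of primal forms on different quiet towers, and likewise of dual forms.

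**Lemma 4.1.** *A unit tied to a form whose profile is sufficiently close to that of the constant $1$ meets the above requirements and is quiet.*

*Proof.* Take type P with $s\equiv1$. Then $\lambda_k=1-a_k\in(\eta,1)$, $x^k=\xi_k$, $\Delta x^{\rm a}=-x$ and $\Delta s^{\rm a}=\Delta s=0$. All requirements hold strictly, so they persist for nearby profiles. Type D is symmetric. □

Call an $I$-cycle *rich* if $K\ge3$ and every vector in $\mathbb R^{2K}$ is the profile of a primal form, and of a dual form, on a quiet tower.

**Lemma 4.2.** *An $I$-cycle with $K\ge3$ can be made rich by an arbitrarily small change of its schedule.*

*Proof.* The unit of type D tied to $x\equiv1$ has free variable $\tau$, with $\Delta\tau^{\rm a}=-\tau$ and $\Delta\tau=T-\tau$. Tie a unit of type P to $s=\tau+\zeta$. Rescaling a tied form merely rescales the free variable, so this unit is quiet for all large $\zeta$. By (7),

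$$\lambda_l=1-a_l-\frac{a_lT_l}{\tau_l+\zeta}+\frac{a_l\tau_l^2}{(\tau_l+\zeta)^2},\qquad \Delta x^{{\rm a},l}=-x^l+\frac{\tau_lx^l}{\tau_l+\zeta}.$$

The profiles of these free variables span $\mathbb R^{2K}$ if the $2K$ functions $x^l$ and $x^l/(\tau_l+\zeta)$ of $\zeta$ are linearly independent. Their Wronskian is rational in $\zeta$ and the schedule. It suffices to show that it is nonzero for one schedule, admissible or not.

Take $a_l=d_l=\frac12$, $T_{K-1}=1$, and $T_l=0$ for $0\le l<K-1$. Then the numbers $\tau_l=2^{-l}\tau_0$ are positive and distinct. After division by $x^0\not\equiv0$, the functions are

$$1,\quad\frac1{\tau_0+\zeta},\quad\lambda_0,\quad\frac{\lambda_0}{\tau_1+\zeta},\quad\lambda_0\lambda_1,\quad\dots,\quad\frac{\lambda_0\cdots\lambda_{K-2}}{\tau_{K-1}+\zeta}.$$

For $l<K-1$, the function $\lambda_l$ has a double pole at $-\tau_l$ and no real zero. So each function after the first has, at some point, a pole of higher order than all its predecessors. This proves independence.

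The argument for dual forms is symmetric. The two conditions hold together on a dense set of schedules. □

We also need to control how a form reacts to errors in the schedule. Fix a time $k$, and let $\varphi=(\delta a_l,\delta d_l,\delta T_l)_{l<k}$ be a bounded perturbation. From now on, $\delta$ denotes the resulting first-order change, in the sense of Lemma 1.2(ii), with $T_k$ held fixed.

The two *outputs* of a primal form at time $k$ are

$$Y^{\rm a}(u):=u^k+\theta_k\Delta u^{{\rm a},k},\qquad Y^{\rm m}(u):=u^k+(a_k/\beta)\Delta u^k.$$

The coefficients $\theta_k$ and $a_k/\beta$ are regarded as constants. For dual forms, $d_k$ replaces $a_k$. The functional $\varphi\mapsto\delta Y(u)$ is given by a sequence $\nabla Y(u)\in\ell^1$. The next result is proved in the appendix.

**Proposition 4.3.** *Suppose the $I$-cycle is rich. Fix a time $k$, one of the two outputs $Y$, and a profile. As $u$ ranges over the primal forms on quiet towers that have this profile, $\nabla Y(u)$ ranges over a dense subset of $\ell^1$. The same holds for dual forms.*

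### 4.2 Controlling the ratio tests

Fix a time $k$ and one of the four inequalities in (5). A *governor* is a unit whose tied variable satisfies that inequality with equality at times congruent to $k$ modulo $K$. All other instances of (5) must hold strictly for this unit.

**Lemma 4.4.** *Every $I$-cycle can be changed into a rich $I$-cycle in which all $4K$ governors exist, each tied to a form on a quiet tower.*

*Proof.* Append $M+1$ pairs of *idle* steps to the schedule. They have target $T_0$, and the step lengths in each pair are $(a,d)=(2h,h)$ and $(h,2h)$. For fixed $M$ and small $h>0$, this is again an $I$-cycle.

By symmetry, it suffices to construct governors of type P for the two dual inequalities. Start from $(s^0,x^0)=(1,v)$ with $v\in I$. We choose $r_l$ and $w_l:=s^{l+1}/s^l-1$, and let $x$ follow (7), with

$$\lambda_l=1+a_l(r_l^2+r_l-1)-(a_l/d_l)w_l.$$

The choices are as follows.

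- At time $k$, take $(r,w)=(-1/\theta_k,0)$ for the predictor inequality, or $(r,w)=(0,-\beta)$ for the step inequality.
- In $M$ idle pairs not containing $k$, take $r=0$, with $w=w'$ in the first step and $w=w''$ in the second.
- At all other times, take $r=w=0$.

If $|w'|,|w''|<\beta/4$ and $h$ is small, then every $\lambda_l$ exceeds $\eta$, and the required equality and inequalities hold. It remains to make $(s,x)$ return to $(1,v)$.

In the limit $h=0$, idle steps act on $(s,x)$ by componentwise multiplication. Each of the $M$ pairs contributes the factor

$$\big((1+w')(1+w''),\ (1-2w')(1-w''/2)\big).$$

This is a local diffeomorphism of $(w',w'')$ at the origin, with value $(1,1)$ there. The endpoint reached with $w'=w''=0$ lies in a finite set of positive vectors that does not depend on $M$. So, for large $M$, the two return equations of every governor have a small solution with nonsingular Jacobian.

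By the implicit function theorem, these solutions persist for small $h>0$, and then for nearby schedules. Choose a nearby rich schedule by Lemma 4.2. Richness supplies forms with the profiles $(s^l,r_ls^l)$. □

Now run the core and a tower side by side under Steps 1–4. Let the ratio tests range over all variables, but compute $\mu$ and $\mu^{\rm a}$ from the core alone. We call this the *limit iteration*. Its state consists of a feasible core point and the free variables of the tower.

**Proposition 4.5.** *For the $I$-cycle of Lemma 4.4, there is a tower for which the scheduled orbit is a stable orbit of the limit iteration. Each ratio test is decided by the tied variable of exactly one unit.*

*Proof.* Use quiet units followed by the $4K$ governors. At time $k$, the ratios are $\theta_k,\theta_k,a_k/\beta,d_k/\beta$. Each is less than one and is attained only by its governor. By (6), Step 2 returns $T_k$. The limit iteration thus follows the schedule and is smooth near the orbit. This remains true if the tied forms of the governors are replaced by others with the same profiles.

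A step ratio $t$ decided by a form $u$ solves $u+t\Delta u=0$. Its first-order change is therefore that of $Y^{\rm m}(u)$, divided by the nonzero number $-\Delta u^k$. This number is fixed by the profile. The same holds for predictor ratios, with $Y^{\rm a}$ and $\Delta u^{{\rm a},k}$.

By Proposition 4.3, we can choose the forms of the step governors so that the step lengths returned at time $k$ satisfy

$$|\delta a_k|,\ |\delta d_k|\le\tfrac14\|\varphi\|_\infty+D|\delta T_k|.\tag{12}$$

Here the constant $D$ accounts for the direct dependence on the current target.

Next, $\delta T_k$ is a linear combination of the changes in the core point and in the two predictor ratios. The first contribution is an $\ell^1$ functional of $\varphi$. By (6), at least one predictor ratio has a nonzero coefficient. Fix the form for the other ratio. Then use Proposition 4.3 to choose the remaining form so that the contributions nearly cancel:

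$$|\delta T_k|\le\frac{\|\varphi\|_\infty}{4(1+D)}.\tag{13}$$

The units added for this purpose do not alter (12).

Suppose the period map had an eigenvalue of modulus at least one. Then the linearized limit iteration would have a nonzero real solution bounded on $k\le0$. Let $\varphi$ be its bounded sequence of step and target perturbations. The scheduled core and tower are stable, so this solution is their unique bounded response to $\varphi$. By (12) and (13), $\|\varphi\|_\infty\le\frac12\|\varphi\|_\infty$. Hence $\varphi=0$ and the solution vanishes, a contradiction. □

### 4.3 From towers to linear programs

*Proof of Theorem 1.1.* Apply Proposition 3.1, Lemma 4.4 and Proposition 4.5. Number the units $1,\dots,J$, using $i$ for type P and $j$ for type D. Write the tied variables as

$$s_i=c_i+\sum_{j<i}\gamma_{ij}s_j,\qquad x_j=b_j+\sum_{i<j}\gamma_{ji}x_i.$$

*The LP.* Let $N$ be a large integer, and make $N_l:=N^{J-l}$ copies of unit $l$. Define a matrix $B$ with a row for each copy of type D and a column for each copy of type P. Its entry for copies of $j$ and $i$ is $\gamma_{ij}/N_j$ if $j<i$, and $-\gamma_{ji}/N_i$ if $i<j$.

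Consider the LP with constraints $Bx_{\rm P}+x_{\rm D}=b_{\rm D}$ and cost $c_{\rm P}^{\rm T}x_{\rm P}$, where $b_{\rm D}$ and $c_{\rm P}$ list the constants $b_j$ and $c_i$. Its dual slacks satisfy $s_{\rm P}=c_{\rm P}+B^{\rm T}s_{\rm D}$. Our program is the direct sum of this LP and $N^J$ independent copies of the core. Its constraint matrix has full row rank.

*Symmetric points.* Iteration MPC preserves the set of feasible points at which all copies of the same object agree. On that set,

$$s_i=c_i+\sum_{j<i}\gamma_{ij}s_j-\sum_{j>i}N^{i-j}\gamma_{ji}s_j,\qquad x_j=b_j+\sum_{i<j}\gamma_{ji}x_i-\sum_{i>j}N^{j-i}\gamma_{ij}x_i.$$

The units have total weight $O(1/N)$ in $\mu$ and $\mu^{\rm a}$. The restricted iteration thus acts on a space of fixed dimension, with coefficients that depend smoothly on $1/N$.

At $1/N=0$ it is the limit iteration, whose linear systems are block triangular and nonsingular. By Lemma 1.2, it has a stable periodic orbit for large $N$. This orbit is strictly feasible, its products at time $0$ lie in $I$, and its ratio tests are decided by the same governors.

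*Feasible perturbations.* At feasible points, all copies of a tied variable coincide, as do their increments. So MPC is smooth on the feasible set near the orbit.

Split a feasible perturbation into a symmetric part and a part that sums to zero over the copies of each object. To first order, the second part changes no tied variable, no tied increment, and neither $\mu$ nor $\mu^{\rm a}$. It therefore leaves $(a,d,T)$ unchanged. It evolves by the multipliers of the units and by the scheduled linearization of the core. For large $N$, these are stable by (8) and Definition 2.2. Fix such an $N$. The Jacobian $F$ of the period map on the feasible set then has spectral radius less than one.

*Arbitrary perturbations.* Off the feasible set, different copies of a governor may decide a test. Selecting one copy for each test and time gives finitely many smooth period maps, which agree on the feasible set. The true period map is continuous and equals one of them at each nearby point.

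Use the primal and dual residuals as additional coordinates. A step multiplies them by $1-a$ and $1-d$. At the periodic point, each selected map therefore has Jacobian

$$\begin{pmatrix}F&*\\0&E\end{pmatrix}.$$

Here $E$ is diagonal with entries in $(0,1)$, and only the block $*$ depends on the selection. Take a norm in which $F$ is a contraction, and add a large multiple of the norm of the residuals. In this norm all the Jacobians are contractions.

Hence there are $\kappa<1$ and a small closed ball $\overline U$ around the periodic point on which all selected maps are $\kappa$-Lipschitz, for all nearby data. A continuous selection of finitely many $\kappa$-Lipschitz maps on a convex set is $\kappa$-Lipschitz. For data in a small enough open neighborhood $\mathcal D$, the true period map is thus a contraction of $\overline U$ into its interior $U$.

Its fixed point is feasible, since nonzero residuals would shrink. If the ball is small, all iterates are positive and all products on $\overline U$ lie in $I$. This proves (i)–(iii). □

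**Remark 4.1.** *Since $\mathcal D$ is open, it contains rational data that are primal and dual nondegenerate. On such a problem, the dual iterates of the safeguarded algorithm of [WNTO12], started at a point of our cycle, converge to an optimal solution by Theorem 3.8 of that paper. Its monotonicity safeguard forbids the step in stage 3 of the excursion.*

**Remark 4.2.** *The period map sends the compact set $\overline U$ into its interior. By uniform continuity, it still does so if a sufficiently small arbitrary error is added to each iterate. Such errors therefore do not release the algorithm.*

## 5 Conclusions

For every fixed step fraction, the textbook form of Mehrotra's algorithm fails on an open set of linear programs and starting points. Strict feasibility, nondegeneracy, and nearly equal initial products do not prevent this, even in combination. A convergence theorem must modify the iteration or impose further hypotheses.

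Our cycles need separate primal and dual step lengths, since a common step from a feasible point always decreases $\mu$. We have no bound on the size of the programs or of the basin of attraction. The theorem does not cover the initialization and adaptive step-fraction heuristics of [Meh92], and it says nothing about how often failure occurs in practice. A small explicit example would be of interest.

## A Proof of Proposition 4.3

By symmetry we treat primal forms. All towers in this appendix are quiet. Call a form *null* if its profile is zero. Every profile is attained, so it suffices to show that the gradients of null forms are dense in $\ell^1$.

These gradients form a linear subspace. By the Hahn-Banach theorem, it is enough to fix a bounded $\varphi$ such that

$$\delta Y(v)=0\quad\text{for every null primal form }v,\tag{14}$$

and to prove that $\varphi=0$.

We use a standard fact from Kummer theory [Lan02, Ch. VI, §8]. Let $\rho_0,\dots,\rho_{K-1}$ have squares in a field $\mathbb F$ of characteristic zero. Suppose that no product of a nonempty subfamily of these squares is a square in $\mathbb F$. Then the $2^K$ products of distinct $\rho_l$, including the empty product, are linearly independent over $\mathbb F$.

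A *probe* is a unit of type P tied to a dual form $s$ whose profile is near that of the constant $1$. Write $x$ for its free variable, and put $\rho:=r+\frac12$, which is near $\frac12$. Define $\tilde u:=\Delta u^{\rm a}+u/2$ for dual forms and $\tilde u:=-\Delta u^{\rm a}-u/2$ for primal forms. Then (2), (3) and (7) become

$$\frac{\tilde s}{s}=\frac{\tilde x}{x}=\rho,\qquad \rho^2=\frac54+\frac{\Delta x}x+\frac{\Delta s}s-\frac T{xs},\qquad \lambda=1+a\Big(\rho^2-\frac54-q\Big).\tag{15}$$

By richness, all profiles near that of $1$ occur. Since $\partial\lambda/\partial\rho\ne0$, the numbers $(s^l,\lambda_l)_{0\le l<K}$ are local coordinates for them. So are $(s^l,x^l)_{0\le l<K}$, because $\lambda_l=(x^{l+1}-a_lT_l/s^l)/x^l$. Congruences below are modulo $K$.

**Lemma A.1.** *If (14) holds for either output, then $\delta u^l=\delta\tilde u^l=0$ for all $l\le k$ and every null dual form $u$.*

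*Proof.* Put $e_l:=\delta u^l$, $f_l:=\delta\Delta u^l$ and $g_l:=\delta\tilde u^l$. These sequences are bounded. Since $u$ is null,

$$e_{l+1}=e_l+d_lf_l\qquad(l<k).\tag{16}$$

The probes tied to $s+u$ and to $s$ have the same periodic solution. The difference $v$ of their free variables is therefore a null primal form. Subtracting their linearized equations gives $\delta v^{l+1}=\lambda_l\delta v^l+a_l\iota_l$, where

$$\iota_l:=\frac{x^l}{s^l}\Big(2\rho_lg_l-(2\rho_l^2-q_l)e_l-f_l\Big)-\frac{T_le_l}{(s^l)^2}.\tag{17}$$

For $Y^{\rm a}$ and $Y^{\rm m}$ respectively, (14) reads

$$\Big(1-\frac{\theta_k}2-\theta_k\rho_k\Big)\delta v^k=\frac{\theta_kx^k}{s^k}(g_k-\rho_ke_k),\qquad\text{or}\qquad(\lambda_k-\eta)\,\delta v^k=-a_k\iota_k.\tag{18}$$

Both coefficients of $\delta v^k$ are positive.

Let $\Lambda:=\lambda_0\cdots\lambda_{K-1}$ and $\hat e_l:=\sum_{j\ge0}\Lambda^je_{l-jK}$, and define $\hat f_l$ and $\hat g_l$ in the same way. Let $\hat\iota_l$ be (17) with these sums in place of $e_l,f_l,g_l$. Solving the recurrence gives

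$$\delta v^k=\sum_{l=k-K}^{k-1}\lambda_{l+1}\cdots\lambda_{k-1}\,a_l\hat\iota_l.\tag{19}$$

Hold the multipliers fixed and vary the $s^l$. Then

$$x^l=\sum_{i=0}^{K-1}\frac{C_{li}}{s^i},\qquad \rho_l^2=\frac{s^{l+1}}{d_ls^l}-C_l,\qquad 2\rho_l^2-q_l=\frac{s^{l+1}}{d_ls^l}+\text{const}.$$

Here the constants $C_{li}$ are positive, and $C_l$ is near $1/d_l-1/4>0$. The numerators $s^{l+1}-d_lC_ls^l$ are distinct irreducible polynomials, none of which occurs in a denominator. So the independence statement applies over $\mathbb R(s^0,\dots,s^{K-1})$.

Solve (18) for $\delta v^k$. The result has the form $H+H'\rho_k$, with $H$ and $H'$ rational. For $l\not\equiv k$, the function $H$ has at most a simple pole along $s^l=0$. In the first case of (18), rationalization introduces the denominator $(1-\theta_k/2)^2-\theta_k^2\rho_k^2$. It adds no such pole, since it involves only $s^k,s^{k+1}$ and is positive at $s^{k+1}=0$.

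Now compare with (19), for $l\not\equiv k$.

- The coefficient of $\rho_l$ gives $\hat g_l=0$.
- In the rational part, only $\hat\iota_l$ can have a multiple pole along $s^l=0$. Its third-order term is $-C_{ll}s^{l+1}\hat e_l/(d_l(s^l)^3)$, so $\hat e_l=0$.
- Its second-order term is then $-C_{ll}\hat f_l/(s^l)^2$, so $\hat f_l=0$.

These power series vanish on an interval of values of $\Lambda$. Hence $e_l=f_l=g_l=0$ for all $l<k$ with $l\not\equiv k$. By (16), it follows that $e_l=0$ for all $l\le k$, and $f_l=0$ for all $l<k$.

Equation (19) now reduces to

$$\delta v^k=\frac{2a_kx^k\rho_k}{\lambda_ks^k}\sum_{j\ge1}\Lambda^jg_{k-jK}.$$

Insert this in (18) and cancel $x^k/s^k$. Varying $\lambda_{k-1}$ alone changes only $\Lambda$ in the resulting identity, so $g_{k-jK}=0$ for $j\ge1$. What remains is $g_k=0$ in the first case and $2\rho_kg_k=f_k$ in the second. Since $\rho_k$ can vary, $g_k=0$ in both. □

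Lemma A.1 shows that $\delta Y^{\rm a}$ vanishes on null dual forms. Its mirror image therefore gives the same conclusion for null primal forms. Consequently, for both kinds of forms and all $l\le k$, the quantities $\delta u^l$ and $\delta\tilde u^l$ are *linear functions of the profile of $u$*. These functions vanish on the profile of the constant $1$. That profile is $(s,\tilde s)\equiv(1,\frac12)$ on the dual side and $(x,\tilde x)\equiv(1,-\frac12)$ on the primal side.

**Lemma A.2.** *If (14) holds, then $\varphi=0$.*

*Proof.* Apply these linear functions to a probe, now using the independent coordinates $(s^i,x^i)$. Thus $\delta s^l$ and $\delta\tilde s^l$ are constant-coefficient combinations of the $s^i$ and $\rho_is^i$. Likewise, $\delta x^l$ and $\delta\tilde x^l$ are such combinations of the $x^i$ and $\rho_ix^i$. By (15),

$$x^is^i\rho_i^2=\frac{x^{i+1}s^i}{a_i}+\frac{s^{i+1}x^i}{d_i}+\Big(\frac54-\frac1{a_i}-\frac1{d_i}\Big)x^is^i-T_i.$$

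This polynomial is linear in $x^{i+1}$ with coprime coefficients, so it is irreducible. Since $K\ge3$, the $K$ polynomials involve different sets of variables. The independence statement therefore applies over the field of rational functions in all the $s^i$ and $x^i$.

For $l\le k$, linearizing the first identity in (15) gives

$$\frac{\delta\tilde s^l}{s^l}-\frac{\delta\tilde x^l}{x^l}=\rho_l\Big(\frac{\delta s^l}{s^l}-\frac{\delta x^l}{x^l}\Big).\tag{20}$$

For $i\not\equiv l$, the functions $s^i/s^l$ and $x^i/x^l$ are linearly independent over $\mathbb R$. Comparing the coefficients of $\rho_i\rho_l$ and of $\rho_i$ shows that none of the four perturbations in (20) contains $\rho_i$.

Let $\alpha\rho_ls^l$ and $\alpha'\rho_lx^l$ be the remaining irrational terms of $\delta s^l$ and $\delta x^l$. Linearize the second identity in (15) at time $l-1$, using

$$d_{l-1}\,\delta\Delta s^{l-1}=\delta s^l-\delta s^{l-1}-\delta d_{l-1}\,\Delta s^{l-1}\tag{21}$$

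and its primal counterpart. The coefficient of $\rho_l$ gives

$$\frac{\alpha s^l}{d_{l-1}s^{l-1}}+\frac{\alpha'x^l}{a_{l-1}x^{l-1}}=0,$$

so $\alpha=\alpha'=0$.

The bracket in (20) is now rational. It equals the coefficient of $\rho_l$ on the left, which is a constant. Its two terms depend on disjoint sets of variables, so $\delta s^l$ is a multiple of $s^l$ and $\delta x^l$ is a multiple of $x^l$. Both functions vanish on the constant profile. Hence $\delta s^l=\delta x^l=0$.

The left side of (20) is then zero. This forces

$$\delta\tilde s^l=\nu s^l+\nu'\tilde s^l,\qquad \delta\tilde x^l=\nu x^l+\nu'\tilde x^l,$$

with the same constants $\nu,\nu'$ in both. The two constant profiles give $\nu+\nu'/2=\nu-\nu'/2=0$. Hence these perturbations vanish too, and $\delta\rho_l=0$.

Finally, for $l<k$, the second identity in (15) and (21) yield

$$\frac{\delta a_l}{a_l^2}\Big(\frac{x^{l+1}}{x^l}-1\Big)+\frac{\delta d_l}{d_l^2}\Big(\frac{s^{l+1}}{s^l}-1\Big)+\frac{\delta T_l}{x^ls^l}=0.$$

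The three functions that appear here are linearly independent. Therefore $\delta a_l=\delta d_l=\delta T_l=0$. □

This completes the proof of Proposition 4.3.
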